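\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On the additional rank that closes the duality gap of affine-constrained low-rank proximal problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projecting a real $p\times n$ matrix onto the matrices of rank at most $r$ that satisfy $m$ linear equations is a nonconvex problem with an unconstrained convex dual. Hou, Tang, Toh and Wang proved that the dual is exact near regular feasible points. We ask how much additional rank makes up for the duality gap when the data are arbitrary.
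We attach an index $h(A)\le\sqrt m$ to the constraint operator $A$ and prove that there is always an exactly feasible matrix of rank at most $r+Ch(A)$ whose objective value is at most the dual bound for rank $r$. Given a solution of the convex relaxation, a randomized procedure finds it with polynomially many exact linear algebra operations. Conversely, for every $A$, at least $ch(A)-1$ additional ranks are needed for some data and some weighting of the rows. The constants $c,C>0$ are absolute.
Arguments of Barvinok--Pataki type require an additional rank of order $\sqrt m$. The index equals $1$ for a prescribed diagonal, is at most $D$ when each column has at most $D$ prescribed entries, and is $O(1+m/n)$ with high probability for Gaussian constraints with $p\le n$. We also deduce that the affine-constrained proximal problem of $\lambda\rank(\cdot)$ has duality gap $O(\lambda h(A))$ for all data. The results concern general rectangular matrices, without a semidefinite constraint.
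\end{abstract}

\noindent{\bf keywords:} Duality gap, Nonconvex proximal mapping, Dual representability, Rank reduction

\section{Introduction}

Let $A:\R^{p\times n}\to\R^m$ be a surjective linear operator with $m\ge1$, and let $b\in\R^m$, $Z\in\R^{p\times n}$ and $\lambda>0$. This paper concerns the proximal problem
\begin{equation}\label{P}
\min_{X\in\R^{p\times n}}\Big\{\lambda f(X)+\tfrac12\|X-Z\|^2\ \Big|\ AX=b\Big\},\tag{P}
\end{equation}
where $\|\cdot\|$ is the Frobenius norm and $f$ is a nonconvex function that enforces or promotes low rank. The central case is the indicator function of $\K_r=\{X\mid\rank X\le r\}$, which gives
\begin{equation}\label{Proj}
v_P(r):=\min\Big\{\tfrac12\|X-Z\|^2\ \Big|\ AX=b,\ \rank X\le r\Big\}.\tag{Proj}
\end{equation}
We set $v_P(r)=+\infty$ if \eqref{Proj} is infeasible. Its Lagrangian dual is the unconstrained concave problem
\begin{equation}\label{D}
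v_D(r):=\max_{y\in\R^m}\Big\{\ip by+\tfrac12\|Z\|^2-\tfrac12\sum_{i\le r}\sigma_i(Z+A^*y)^2\Big\}.\tag{D}
\end{equation}

Hou, Tang, Toh and Wang~\cite{HTTW} call \eqref{P} \emph{dual-representable} if it has attained strong duality. For general $f$, they prove that this holds near a feasible point under prox-regularity and a subdifferential sum rule. Their experiments solve large instances of \eqref{Proj} globally through \eqref{D}, with as many constraints as there are columns. Outside that neighborhood, however, \eqref{D} may give only a lower bound and no feasible matrix. We show what the dual approach delivers for arbitrary data, and identify the property of $A$ that governs the loss.

\subsection{Dual representation}

Since $v_P(r)$ can be infinite, we measure the failure of dual representability in units of rank:
\[
k(A):=\min\{k\ge0\mid v_P(r+k)\le v_D(r)\ \text{ for all } Z,\ b\text{ and }r\ge1\}.
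\]
Thus $k(A)=0$ exactly when \eqref{Proj} is dual-representable for all data. In general, $k(A)$ additional ranks give a feasible matrix that is at least as close to $Z$ as the exact rank-$r$ projection, and a dual solution certifies this. We also consider the row-weighted norms $X\mapsto\|\Omega X\|$ with $\Omega$ invertible. We write $k_w(A)$ for the largest value of $k(A)$ when the Frobenius norm is replaced by such a norm.

The convex relaxation equivalent to \eqref{D} was studied by Larsson and Olsson~\cite{LO} and by Grussler, Rantzer and Giselsson~\cite{GRG}. It is exact when the $r$-th and $(r+1)$-st singular values of $Z+A^*y$ differ at a dual solution. Related exactness results rest on small noise~\cite{CAPT} or on noncrossing conditions~\cite{CDRS}. For arbitrary data, the best general bound we know is $k(A)=O(\sqrt m)$. It comes from the extreme point arguments of Barvinok~\cite{Bar} and Pataki~\cite{Pat}, as extended by Tantipongpipat et al.~\cite{TSSMV} and by Li and Xie~\cite{LX}. These arguments select a point in the solution set of the relaxation, and no such selection can do better, even for a prescribed diagonal (Example~\ref{ex:diag}).

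Smaller ranks are known for semidefinite programs if one accepts approximate feasibility~\cite{SYZ}, or if the constraints fix the diagonal or the diagonal blocks~\cite{BOV,MMMO}. Barvinok and Rudelson~\cite{BR} obtain exact solutions of quadratic systems when $\sum_jB_j^2$ is small for an orthonormal basis $(B_j)$ of the constraint space. Our index is built from a similar matrix.

\subsection{Contributions}

The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\begin{enumerate}
\item We introduce an index $h(A)\le\sqrt m$ (Definition~\ref{def:h}) and prove that, for every $A$,
\[
c\,h(A)-1\ \le\ k_w(A)\ \le\ C\,h(A)
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). In particular $k(A)\le Ch(A)$. No constraint qualification and no restriction on $(Z,b,r)$ is needed.

\item The upper bound follows from a rounding theorem (Theorem~\ref{thm:round}). For any $\bar X$ with $\|\bar X\|_\op\le1$ there is an $X$ with $AX=A\bar X$ whose rank and squared Frobenius norm are both at most $\|\bar X\|_*+Ch(A)$. The proof is a randomized algorithm that uses polynomially many exact linear algebra operations.

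\item We compute $h(A)$ for every pattern of prescribed entries and bound it for Gaussian constraints. In the unweighted norm and for $p\le n$, the quantity $1+k(A)$ is of order $D$ when each column has $D$ prescribed entries, and of order $1+m/n$ with high probability for Gaussian constraints.

\item We bound the duality gap of \eqref{P}, uniformly in $Z$ and $b$, for concave spectral penalties whose scalar proximal mapping has a single jump, starting from zero. We also treat smooth strongly convex objectives.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:dual} introduces the index and proves the rounding theorem and the two bounds. Section~\ref{sec:app} contains the applications, and Section~\ref{sec:concl} concludes.

\subsection{Notation}

We write $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and $\Pi_{\mathcal V}$ for the orthogonal projector onto a subspace $\mathcal V$. All projectors are orthogonal. The constraint space is $\cL:=A^*\R^m$. For a matrix $S$ with $p$ columns, $S\cL:=\{SB\mid B\in\cL\}$.

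\section{Dual representation with additional rank}\label{sec:dual}

The convex envelope of $\frac12\|\cdot\|^2+\delta_{\K_r}$ is $\frac12\|\cdot\|_{r*}^2$, and
\begin{equation}\label{R}
v_D(r)=\min\Big\{\tfrac12\|X\|_{r*}^2-\ip ZX+\tfrac12\|Z\|^2\ \Big|\ AX=b\Big\};\tag{R}
\end{equation}
see \cite[Theorem~1 and Proposition~2]{GRG}. Problem \eqref{R} can be written as a semidefinite program. The norm has the variational form~\cite{MPS}
\begin{equation}\label{eq:norm}
\|X\|_{r*}^2=\inf\Big\{\sum_i\sigma_i(X)^2/t_i\ \Big|\ 0<t_i\le1,\ \sum_it_i\le r\Big\}.
\end{equation}

\begin{example}[\bf The relaxed solution can have large rank]\label{ex:diag}
Let $p=n=s(s+1)/2$, $r<s$ and $AX=\diag X$. Choose $U\in\R^{n\times s}$ with orthonormal columns such that $Y\mapsto\diag(UYU^\top)$ is injective on symmetric matrices. Put $Z=UU^\top$ and $b=\frac rs\diag Z$. Without the constraint, the minimizers in \eqref{R} are the matrices $UYU^\top$ with $0\preceq Y\preceq I$ and $\tr Y=r$. Exactly one of them is feasible. So \eqref{R} has the unique solution $\frac rsZ$, of rank $s\approx\sqrt{2m}$, and \eqref{Proj} is not dual-representable.
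\end{example}

\subsection{Properties of the constraint index}

For a space $\mathcal V$ of matrices with $n$ columns and an orthonormal basis $(B_j)$ of it, put $N(\mathcal V):=\sum_jB_j^\top B_j$. This matrix does not depend on the basis, because
\[
v^\top N(\mathcal V)v=\sum_i\|\Pi_{\mathcal V}(u_iv^\top)\|^2
\]
for every orthonormal basis $(u_i)$. This number measures how many constraints act on the column $Xv$.

\begin{definition}[\bf Constraint index]\label{def:h}
The index $h(A)$ is the largest integer $h$ such that, for some matrix $S$ with $p$ columns, $N(S\cL)$ has at least $h$ eigenvalues greater than or equal to $h$.
\end{definition}

The index does not change if $\cL$ is multiplied on the left by an invertible matrix, or if zero rows are appended to the matrices of $\cL$.

\begin{proposition}\label{prop:h}
Let $h=h(A)$. In (ii) and (iii), $S$ is any matrix with $p$ columns, $\Pi=\Pi_{S\cL}$, and $u_1,\dots,u_s$ are orthonormal.
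\begin{enumerate}[label=\bf(\roman*)]
\item We have $1\le h\le\min\{\sqrt m,p,n\}$. Appending one constraint raises $h$ by at most one.
\item There is a projector $\Theta_S$ of rank at most $h$, depending only on $S$ and $\cL$, such that
\[
\sum_{i\le s}\|\Pi(u_iv^\top)\|^2\le2s\|\Theta_Sv\|^2+4h\|v\|^2\qquad\forall\,v\in\R^n.
\]
Consequently $\sum_{i,j\le s}\|\Pi(u_iu_j^\top W)\|^2\le6hs$ whenever $\|W\|_\op\le1$.
\item If $\|v\|=1$ and $\sum_{i\le s}\|\Pi(u_iv^\top)\|^2\ge2\theta s>0$, then $S\cL$ has a subspace of dimension at least $\theta s$ on which $\|Bv\|^2\ge\theta\|B\|^2$.
\item There are $S\in\R^{h\times p}$ and orthonormal $v_1,\dots,v_h$ with $\sum_jv_j^\top N(S\cL)v_j\ge h^2/3$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $\tr N(S\cL)\le m$ and $N(S\cL)\preceq(\rank S)I$. If $S$ is a single row with $S\cL\ne\{0\}$, then $N(S\cL)$ is a nonzero projector. An extra constraint adds to $N(S\cL)$ a positive semidefinite matrix of trace at most one.

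(ii) Let $\Theta_S$ project onto $h$ leading eigenvectors of $N(S\cL)$. The other eigenvalues are less than $h+1\le2h$. Splitting $v=\Theta_Sv+(I-\Theta_S)v$ gives the first bound. For the second, take $v=W^\top u_j$, sum over $j$, and use $\|W\Theta_S\|^2\le h$.

(iii) We may assume that the $u_i$ diagonalize the form $u\mapsto\|\Pi(uv^\top)\|^2$ on their span, with eigenvalues $\mu_i\in[0,1]$. At least $\theta s$ of the $\mu_i$ are at least $\theta$. For $B=\sum_{\mu_i\ge\theta}a_i\Pi(u_iv^\top)$ we have $\|B\|^2=\sum a_i^2\mu_i$ and $\|Bv\|^2\ge\sum\ip B{u_iv^\top}^2=\sum a_i^2\mu_i^2$.

(iv) Let $S_0$ attain the index and put $\mathcal V=S_0\cL$. Let $v$ be a unit eigenvector of $N(\mathcal V)$ with eigenvalue $\mu\ge h$. Let $G$ have $h$ independent standard Gaussian rows $g_i^\top$, and put $B_i=\Pi_{\mathcal V}(g_iv^\top)$. Then $\E\,g_i^\top B_iv=\E\|B_i\|^2=\mu$. With the standard basis $(\mathbf e_a)$, write $B_i^\top g_i=\sum_{a,a'}g_{ia}g_{ia'}z_{aa'}$, where $z_{aa'}=\Pi_{\mathcal V}(\mathbf e_{a'}v^\top)^\top\mathbf e_a$. We have $\sum_az_{aa}=N(\mathcal V)v$ and $\sum\|z_{aa'}\|^2=\mu$. Wick's formula gives $\E\|B_i^\top g_i\|^2\le\mu^2+2\mu$, so $\E\|GB_i\|^2\le\mu(h+\mu+1)$. For $\alpha=1/(h+\mu+1)$,
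\[
\E\,v^\top N(G\mathcal V)v\ \ge\ \sum_{i\le h}\E\big[2\alpha\,g_i^\top B_iv-\alpha^2\|GB_i\|^2\big]\ \ge\ \frac{h\mu}{h+\mu+1}\ \ge\ \frac h3 .
\]
Sum over $h$ orthonormal eigenvectors of this kind, and take $S=GS_0$ for a suitable $G$.
\end{proof}

\subsection{Rounding with exact feasibility}\label{subsec:round}

\begin{theorem}[\bf Exact rounding]\label{thm:round}
For every $\bar X\in\R^{p\times n}$ with $\|\bar X\|_\op\le1$ there is an $X$ with
\[
AX=A\bar X,\qquad\rank X\le\|\bar X\|_*+Ch(A),\qquad\|X\|^2\le\|\bar X\|_*+Ch(A).
\]
The procedure below returns such an $X$ with probability at least $1/2$.
\end{theorem}

Assume $p\ge2$ and $\bar X\ne0$, since otherwise $X=\bar X$ works. Let $\bar X=\bar U\Sigma\bar V^\top$ be a compact singular value decomposition, and put
\[
W=\bar U\bar V^\top,\qquad\bar Y=\bar U\Sigma\bar U^\top,\qquad\nu=\|\bar X\|_*=\tr\bar Y=\ip W{\bar X}.
\]
Then $\bar X=\bar YW$. After appending one constraint we may assume $W\in\cL$. Write $b=A\bar X$ and $h=h(A)$ for the resulting operator.

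We move $\bar Y$ by a martingale to a projector $P$, and then repair the infeasibility of $PW$ inside the range of $P$. The repair could become expensive, or impossible, as eigenvalues approach zero. To prevent this we release from the range restriction every column direction on which too many constraints act, at the price of one rank each. Propositions~\ref{prop:a} and~\ref{prop:c} bound the cost of the repair, and Proposition~\ref{prop:count} bounds the number of released directions.

The projector variable is as in~\cite{BCP}, and rounding one binary digit at a time comes from discrepancy theory~\cite{LSV}. The release rule is modeled on Cuculescu's stopping projections for noncommutative martingales~\cite{Cuc}.

\subsubsection{The procedure}

A \emph{random reflection} of an $s$-dimensional subspace $V$ is $J=\pm(2\Pi_{V'}-\Pi_V)$, where the sign is uniform and $V'\subseteq V$ is an independent uniformly random subspace of dimension $\lceil s/2\rceil$. It has mean zero. For every linear map $\Phi$ into a Hilbert space,
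\begin{equation}\label{eq:refl}
\E\|\Phi(J)\|^2\le\frac2s\sum_{i,j\le s}\|\Phi(u_iu_j^\top)\|^2,
\end{equation}
where $(u_i)$ is an orthonormal basis of $V$. Indeed, the component of $J$ along $\Pi_V/\sqrt s$ has variance at most $1/s$ and is uncorrelated with the traceless part. For $s\ge2$, the traceless part has squared norm at most $s$ and is isotropic in a space of dimension $(s+2)(s-1)/2\ge s^2/2$.

The procedure uses a small absolute constant $\epsilon\in(0,1)$, fixed in Proposition~\ref{prop:c}, and an integer $q\le Ch$, fixed in Proposition~\ref{prop:count}. Put
\[
L=\lceil6\log_2p\rceil,\qquad T=\lceil4\log_2(40mL)\rceil .
\]
Let $\rho_t=(1-2^{-t})^{1/2}$ for $0\le t\le T$, let $\rho_{T+1}=1$, and let $c_t=(\rho_{t+1}^2-\rho_t^2)^{1/2}\le2^{-t/2}$. We append \emph{spare rows}, on which $W$ and all matrices of $\cL$ vanish. Deleting them at the end preserves feasibility and increases neither rank nor norm.

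The state is a matrix $0\preceq Y\preceq I$ and a projector $Q$ on $\R^n$. Initially $Q=0$ and $Y=Y^0$. The matrix $Y^0$ is obtained by rounding each of the $p$ eigenvalues of $\bar Y$ up to a positive multiple of $2^{-L}$, and it is zero on the spare rows. For $l=L,L-1,\dots,1$, put $x=2^{-l}$ and perform three steps.

\begin{enumerate}[label=\bf(\alph*)]
\item \emph{Round the eigenvalues in $(x,2x)$.} For $\delta=2^{-L},2^{-L+1},\dots,x/2$, and for each eigenvalue of $Y$ in $(x,2x)$ that is an odd multiple of $\delta$, add $\delta J$ to $Y$, where $J$ is a fresh random reflection of its eigenspace. These eigenvalues stay in $[x,2x]$ and end in $\{x,2x\}$.

\item \emph{Pad.} Give the eigenvalue $x$ to as few unused spare rows as possible so that the eigenspace $V$ of $x$ has even dimension $2d$ with $d\ge2ql^2/\epsilon$.

\item \emph{Round $x$ to $0$ or $2x$.} Let $Y_0$ be the current matrix and $J_0$ a random reflection of $V$. We form $Y_t=Y_0+x\rho_tJ_t$ by doing the following for $t=0,\dots,T$.
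\begin{itemize}
\item Let $(u_i)$ be an orthonormal basis of $V$. While there is a unit vector $v$ with $Qv=0$ and
\begin{equation}\label{eq:release}
\sum_{i\le2d}\big\|\Pi_{Y_t^{1/2}\cL}(u_iv^\top)\big\|^2>\epsilon d,
\end{equation}
\emph{release} it by adding $vv^\top$ to $Q$. Call the resulting projector $Q_t$.
\item Let $\Pi_t^\pm$ project onto the eigenspaces of $J_t$ for $\pm1$. Choose a uniformly random isometry $O_t$ from the range of $\Pi_t^-$ onto that of $\Pi_t^+$, extended by zero. Put
\[
H_t=xc_t(O_t+O_t^\top),\qquad\rho_{t+1}J_{t+1}=\rho_tJ_t+c_t(O_t+O_t^\top).
\]
\end{itemize}
The reflections $J_t$ and $O_t+O_t^\top$ anticommute, so $J_{t+1}$ is again a traceless reflection of $V$. Also $Y_{t+1}=Y_t+H_t$. The new state is $(Y_{T+1},Q_{T+1})$ with $Q_{T+1}:=Q_T$.
\end{enumerate}

After level $l$, all nonzero eigenvalues of $Y$ are at least $2x$. So the final $Y$ is a projector $P$. The output is the solution of least norm of the linear system
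\begin{equation}\label{eq:output}
AX=b,\qquad(I-P)X(I-Q)=0 .
\end{equation}
Steps (a) and (c) have increments of conditional mean zero, and step (b) affects only spare rows.

\subsubsection{The cost of restoring feasibility}

Define the residual $e(Y)=b-A(YW)$, and define the symmetric $m\times m$ matrix $M(Y,Q)$ by
\[
y^\top M(Y,Q)y=\|Y^{1/2}A^*y\|^2+\epsilon^{-1}\|(A^*y)Q\|^2 .
\]
It is affine in $Y$ and monotone in both arguments. For $M\succ0$ put $|e|_M^2=e^\top M^{-1}e=\max_y(2e^\top y-y^\top My)$. The last formula shows that, for $M=M(Y,Q)\succ0$ and any matrix $E$,
\begin{equation}\label{eq:basic}
|A(Y^{1/2}E)|_M\le\|\Pi_{Y^{1/2}\cL}E\|,\qquad|A(EQ)|_M^2\le\epsilon\|E\|^2 .
\end{equation}
In the next two propositions we condition on the past. The pairs $(e,M)$ and $(e',M')$ are the values before and after the step, and we assume $M\succ0$.

\begin{proposition}\label{prop:a}
In step (a), $M'\succ0$ and $(\E|e'|_{M'}^2)^{1/2}\le\sqrt{9/8}\,|e|_M+\sqrt{12hx}$.
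\end{proposition}

\begin{proof}
Let $M_-$ be the value of $M(Y,Q)$ when the eigenvalues of $Y$ in $(x,2x)$ are lowered to $x$. Throughout the step, $M_-\preceq M(Y,Q)\preceq2M_-$. On $[1,2]$ we have $1/t\le(3-t)/2\le9/(8t)$. Since $\E M'=M$, this yields Kantorovich's inequality $\E(M')^{-1}\preceq\frac98M^{-1}$.

The difference $e-e'$ is a sum of martingale differences $A(\delta JW)$. Each $J$ acts on an eigenspace, of some dimension $s$, whose eigenvalue is at least $x$. By \eqref{eq:refl}, \eqref{eq:basic} and Proposition~\ref{prop:h}(ii),
\[
\E|A(\delta JW)|_{M_-}^2\le2\delta^2\cdot\frac2s\cdot\frac{6hs}x=\frac{24h\delta^2}x .
\]
There are at most $x/(2\delta)$ terms for each $\delta$, so $\E|e-e'|_{M_-}^2\le12hx$. Apply the triangle inequality.
\end{proof}

\begin{proposition}\label{prop:c}
If $\epsilon$ is a sufficiently small absolute constant, then in step (c) there is an event $\cG$ of probability at least $1-1/(20L)$ on which $M'\succ0$, and
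\[
\big(\E\,\mathbf 1_{\cG}|e'|_{M'}^2\big)^{1/2}\le\tfrac54|e|_M+C\sqrt{hx}.
\]
\end{proposition}

\begin{proof}
Put $M_t=M(Y_t,Q_t)$, so that $M_0\succeq M$. Let $\E_t$ denote expectation given $J_0,\dots,J_t$. In this proof, the constants $C$ do not depend on $\epsilon$. For $t<T$, the matrix $Y_t^{-1/2}H_tY_t^{-1/2}$ on $V$ has spectral norm $c_t/\sqrt{1-\rho_t^2}=2^{-1/2}$. Hence $Y_{t+1}\succeq Y_t/4$, and
\begin{equation}\label{eq:quarter}
M_{t+1}\succeq M(Y_{t+1},Q_t)\succeq M_t/4\qquad(t<T).
\end{equation}

\emph{Step 1: the covariance of $H_t$.} Let $s\le T$ and $s\le t\le T+1$. Since $1-\rho_s\ge2^{-s-1}$, we have $x\Pi_V\preceq2^{s+1}Y_s$. Also $\|J_{i+1}-J_i\|_\op\le2c_i/\rho_{i+1}$, so $\|\Pi_t^+-\Pi_s^+\|_\op\le C2^{-s/2}$. Therefore $\Pi_t^+\preceq2\Pi_s^++C2^{-s}\Pi_V$, and
\begin{equation}\label{eq:dom}
x\Pi_t^+\preceq CY_s,\qquad x\Pi_t^-\preceq2^{s+1}Y_s,\qquad Y_{T+1}\preceq CY_s .
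\end{equation}
The entries of $O_t$ in orthonormal bases of the two eigenspaces are uncorrelated, with variance $1/d$. For a linear map $\Phi$, the sum $\sum_{i,j}\|\Phi(B^{1/2}u_iu_j^\top B'^{1/2})\|^2$ equals $\tr(\Phi^*\Phi\,(B\otimes B'))$, so it is monotone in $B,B'\succeq0$. Thus, for $s\le t\le T$ and $\Phi$ determined at time $t$,
\begin{equation}\label{eq:cov}
\E_t\|\Phi(H_t)\|^2\le\frac{C2^{s-t}}d\sum_{i,j\le2d}\|\Phi(Y_s^{1/2}u_iu_j^\top Y_s^{1/2})\|^2 .
\end{equation}
Split any $v$ as $(I-Q_s)v+Q_sv$. The release rule and \eqref{eq:basic} give $\sum_i|A(Y_s^{1/2}u_iv^\top)|_{M_s}^2\le6\epsilon d\|v\|^2$. Hence, for every matrix $\Lambda$,
\begin{equation}\label{eq:light}
\sum_{i,j\le2d}|A(Y_s^{1/2}u_iu_j^\top Y_s^{1/2}\Lambda)|_{M_s}^2\le6\epsilon d\,\|Y_s^{1/2}\Lambda\|^2 .
\end{equation}

\emph{Step 2: a weak bound on $M_t^{-1}$.} For $t<T$ put $D=M(Y_{t+1},Q_t)-M_t$, so that $Dy=A(H_tA^*y)$ and $\E_tD=0$. We have
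\[
(M_t+D)^{-1}=M_t^{-1}-M_t^{-1}DM_t^{-1}+M_t^{-1}D(M_t+D)^{-1}DM_t^{-1}.
\]
Fix $\xi\in\R^m$ and put $y=M_t^{-1}\xi$. By \eqref{eq:quarter}, and by \eqref{eq:cov} and \eqref{eq:light} with $s=t$,
\[
\E_t|\xi|_{M_{t+1}}^2\le|\xi|_{M_t}^2+4\,\E_t|A(H_tA^*y)|_{M_t}^2\le(1+C\epsilon)|\xi|_{M_t}^2 .
\]
For small $\epsilon$ it follows that
\begin{equation}\label{eq:weak}
\E_sM_t^{-1}\preceq2^{(t-s)/4}M_s^{-1}\qquad(s\le t\le T).
\end{equation}
Now apply \eqref{eq:cov}, then \eqref{eq:weak}, then \eqref{eq:light}. For $\Lambda$ determined at time $s$, this gives the first of the bounds
\begin{equation}\label{eq:decay}
\E_s|A(H_t\Lambda)|_{M_t}^2\le C\epsilon\,2^{-(t-s)/2}\|Y_s^{1/2}\Lambda\|^2,\qquad
\E|A(H_tW)|_{M_t}^2\le C2^{-t/2}hx .
\end{equation}
For the second, take $s=0$, recall that $Y_0=xI$ on $V$, and use \eqref{eq:basic} and Proposition~\ref{prop:h}(ii) in place of \eqref{eq:light}.

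\emph{Step 3: the last increment.} Let $\cG=\{M_T\succeq2c_TM_0\}$. Since $H_T\succeq-c_TY_0$, we have $M_{T+1}\succeq M_T/2$ on $\cG$. By Markov's inequality and \eqref{eq:weak}, the complement of $\cG$ has probability at most
\[
2c_T\,\E\tr(M_0M_T^{-1})\le2m2^{-T/4}\le1/(20L).
\]

\emph{Step 4: summing the corrections.} Define $y_0=M_0^{-1}e$ and
\[
y_{t+1}=-M_{t+1}^{-1}A\Big(H_t\Big(W+\sum_{s\le t}A^*y_s\Big)\Big)\qquad(t\le T),
\]
except that $y_{T+1}=0$ outside $\cG$. By induction, $e(Y_t)=\sum_{s\le t}M(Y_t,Q_s)y_s$ for $t\le T$, and also for $t=T+1$ on $\cG$. Put $a_s=(\E\,y_s^\top M_sy_s)^{1/2}$, which is finite by \eqref{eq:quarter} and Step~3. These two facts and \eqref{eq:decay} give
\[
a_{t+1}\le C2^{-t/4}\sqrt{hx}+C\sqrt\epsilon\sum_{s\le t}2^{-(t-s)/4}a_s .
\]
Summing over $t$, we get $\sum_sa_s\le a_0+C\sqrt{hx}+C\sqrt\epsilon\sum_sa_s$. We fix $\epsilon$ so that also $C\sqrt\epsilon\le1/5$. Then $\sum_sa_s\le\frac54|e|_M+C\sqrt{hx}$.

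Finally, $M(Y_{T+1},Q_s)\preceq M_{T+1}=M'$. Hence on $\cG$,
\[
|M(Y_{T+1},Q_s)y_s|_{M'}^2\le y_s^\top M(Y_{T+1},Q_s)y_s .
\]
The right side has expectation $a_s^2$, because $(Y_t)$ is a martingale. The triangle inequality gives $(\E\,\mathbf 1_\cG|e'|_{M'}^2)^{1/2}\le\sum_sa_s$.
\end{proof}

\subsubsection{The number of released directions}

Different directions may be released at different times. We show that each of them is, on average, still heavily constrained at the end, when the index limits their number. The procedure never inverts $M$, so it is defined whether or not the events $\cG$ occur.

\begin{proposition}\label{prop:count}
If $q=\lceil C_0h\rceil$ for a sufficiently large absolute constant $C_0$, then the final projector $Q$ satisfies $\E\rank Q\le Ch$.
\end{proposition}

\begin{proof}
Condition on the past at a moment when a vector $v$ is released, and let $\hat Y$ be the current matrix. Apply Proposition~\ref{prop:h}(iii) to \eqref{eq:release} with $\theta=\epsilon/4$. Since $\epsilon d/2\ge q$, there are $G_1,\dots,G_q\in\cL$ such that $U=[G_1v,\dots,G_qv]$ satisfies
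\[
U^\top\hat YU=I_q,\qquad\|\hat Y^{1/2}G_i\|^2\le4/\epsilon .
\]
The $G_i$ vanish on spare rows. So $\Gamma=U^\top YU$ is a martingale from this moment on, and $\E\|PG_i\|^2\le4/\epsilon$.

We first bound the second moment of $\Gamma$. At the end of the current level, $\|\Gamma\|^2\le Cq$ by \eqref{eq:dom}. For a later level $l$, let $\Gamma_l$ be the contribution to $U^\top\hat YU$ of the eigenvalues of $\hat Y$ in $(2^{-l},2^{-l+1})$. Step (a) of that level changes $\Gamma$ by a matrix between $-\Gamma_l$ and $\Gamma_l$. It therefore raises $\E\|\Gamma\|^2$ by at most $\|\Gamma_l\|^2\le\tr\Gamma_l$, and $\sum_l\tr\Gamma_l\le q$. Step (c) adds $xJ_{T+1}$ to $Y$, and $J_{T+1}$ is a random reflection of $V$ by rotation invariance. By \eqref{eq:refl}, this raises $\E\|\Gamma\|^2$ by at most
\[
\frac1d\,\E(\tr\Gamma)^2\le\frac qd\,\E\|\Gamma\|^2\le\frac1{l^2}\,\E\|\Gamma\|^2 .
\]
Hence the final value $\Gamma=U^\top PU$ satisfies $\E\tr\Gamma^2\le C_1q$, where $C_1$ is absolute and does not depend on $C_0$. H\"older's inequality $q=\E\tr\Gamma\le(\E\tr\Gamma^{1/2})^{2/3}(\E\tr\Gamma^2)^{1/3}$ gives
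\[
\E\|PU\|_*\ge q/\sqrt{C_1}.
\]
Choose orthonormal $u_1',\dots,u_q'$ with $\|PU\|_*=\sum_i\ip{u_i'v^\top}{PG_i}$. Since $PG_i\in P\cL$, the Cauchy--Schwarz inequality and Proposition~\ref{prop:h}(ii) give
\[
q^2/C_1\le\big(2q\,\E\|\Theta_Pv\|^2+4h\big)\cdot4q/\epsilon .
\]
With $C_0=32C_1/\epsilon$ we obtain $\E\|\Theta_Pv\|^2\ge\epsilon/(16C_1)$.

The $j$-th release, if there is one, occurs at a stopping time, and the released vectors $v_j$ are orthonormal. Summing over $j$ yields
\[
\frac\epsilon{16C_1}\,\E\rank Q\le\E\sum_j\|\Theta_Pv_j\|^2\le h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Initially $M=M(Y^0,0)\succ0$. By \eqref{eq:basic}, with the inverse taken on the original rows,
\[
|e(Y^0)|_M^2\le\|(Y^0)^{-1/2}(Y^0-\bar Y)W\|^2\le\tr(Y^0-\bar Y)\le p2^{-L}.
\]
Let $\cG$ be the intersection of the events of Proposition~\ref{prop:c} over all levels. It has probability at least $19/20$. Note that $\frac54\sqrt{9/8}\le\frac43<\sqrt2$ and $(9/8)^6>2$. Propositions~\ref{prop:a} and~\ref{prop:c} therefore give
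\[
\big(\E\,\mathbf 1_\cG|e(P)|_{M(P,Q)}^2\big)^{1/2}\le(\tfrac43)^L\sqrt{p2^{-L}}+C\sqrt h\sum_{l\ge1}(\tfrac43)^l2^{-l/2}\le C\sqrt h .
\]

Let $B$ be a fixed matrix with $\|B\|_\op\le1$. By \eqref{eq:refl}, the increments of $\ip YB$ at level $l$ have total variance at most $x^2$ in step (a) and $2x^2$ in step (c). These sum to at most $1$. Padding adds at most $\sum_l(4ql^2/\epsilon+2)2^{-l}\le Ch$ to $\tr Y$ and does not change $\ip Y{WW^\top}$. Also $\tr Y^0\le\nu+1$ and $\ip{Y^0}{WW^\top}\ge\nu$. Apply Chebyshev's inequality for $B=I$ and $B=WW^\top$, and Markov's inequality to the last display and to Proposition~\ref{prop:count}. With probability at least $1/2$, the event $\cG$ occurs and
\[
\rank P\le\nu+Ch,\quad\|PW\|^2\ge\nu-4,\quad\rank Q\le Ch,\quad|e(P)|_{M(P,Q)}^2\le Ch .
\]

In that case put
\[
y=M(P,Q)^{-1}e(P),\qquad\Delta=PA^*y+\epsilon^{-1}(A^*y)Q .
\]
Then $A\Delta=e(P)$ and $\|\Delta\|^2\le2\epsilon^{-1}|e(P)|_{M(P,Q)}^2\le Ch$. So $X=PW+\Delta$ solves \eqref{eq:output}. Since $W\in\cL$, we have $\ip WX=\nu$. Together with $(I-P)\Delta=(I-P)\Delta Q$, this gives
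\[
\ip{PW}\Delta=\nu-\|PW\|^2-\ip{(I-P)WQ}\Delta .
\]
Hence
\[
\|X\|^2\le2\nu-\|PW\|^2+\rank Q+2\|\Delta\|^2\le\nu+Ch .
\]
Every solution of \eqref{eq:output} has rank at most $\rank P+\rank Q$. The solution of least norm thus satisfies both bounds.
\end{proof}

\begin{remark}[\bf Cost]\label{rem:cost}
The procedure uses $O(h\log^3p)$ spare rows. It needs a number of arithmetic operations, Gaussian samples and symmetric eigendecompositions that is polynomial in $p$ and $n$, all carried out in exact arithmetic. The index need not be known. One can try each value up to $\sqrt m$ and keep the feasible output with the smallest $\max\{\rank X,\|X\|^2\}$. Likewise, in the next theorem one keeps the feasible output of smallest rank that meets the norm bound.
\end{remark}

\subsection{Closing the duality gap}

\begin{theorem}[\bf Dual representability with additional rank]\label{thm:upper}
For every $\bar X\in\R^{p\times n}$ and $r\ge1$ there is an $X$ with
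\[
AX=A\bar X,\qquad\rank X\le r+Ch(A),\qquad\|X\|\le\|\bar X\|_{r*}.
\]
Consequently $k(A)\le k_w(A)\le Ch(A)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:h}(i), there is an integer $k\le Ch(A)$ that bounds the additive term of Theorem~\ref{thm:round} after any one constraint is appended. Put $R=r+k$ and $s_i=\sigma_i(\bar X)$. If $\rank\bar X\le R$, take $X=\bar X$. Otherwise choose $\tau>0$ with $\sum_i\min\{1,s_i/\tau\}=R$. Split the singular value decomposition as $\bar X=X_1+\tau X_2$, where $X_1$ collects the $j$ singular values that are at least $\tau$. Then $\|X_2\|_\op\le1$ and $\|X_2\|_*=R-j$.

Round $X_2$ to $X_2'$ by Theorem~\ref{thm:round}, with the extra constraint $\ip{X_1}{X_2'}=0$. The matrix $X=X_1+\tau X_2'$ is feasible, has rank at most $r+2k$, and satisfies
\[
\|X\|^2\le\|X_1\|^2+\tau^2(R-j+k).
\]
For $0<t\le1$ we have $s^2/t+\tau^2t\ge2s\tau$, and also $s^2/t+\tau^2t\ge s^2+\tau^2$ if $s\ge\tau$. By \eqref{eq:norm},
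\[
\|\bar X\|_{r*}^2\ge\|X_1\|^2+\tau^2j+2\tau^2(R-j)-\tau^2r=\|X_1\|^2+\tau^2(R-j+k).
\]
This proves the first assertion.

Apply it to a solution $\bar X$ of \eqref{R}, with the extra constraint $\ip ZX=\ip Z{\bar X}$. Then $\frac12\|X-Z\|^2\le v_D(r)$, so $k(A)\le Ch(A)$. For a weighted norm, the substitution $X'=\Omega X$ preserves rank and replaces $\cL$ by $\Omega^{-\top}\cL$, which has the same index.
\end{proof}

\begin{remark}
The proof applies to any feasible point of \eqref{R} and does not increase its objective value. An approximate minimizer of \eqref{R} therefore gives an exactly feasible low-rank matrix with the same objective tolerance.
\end{remark}

\subsection{Optimality of the index}

\begin{theorem}[\bf Lower bounds]\label{thm:lower}
Every $A$ satisfies
\[
k_w(A)\ge c\,h(A)-1\qquad\text{and}\qquad k(A)\ge\frac m{p+n}-1 .
\]
\end{theorem}

\begin{proof}
The value $v_D(1)$ is always finite, so $A$ maps $\K_{1+k(A)}$ onto $\R^m$. Counting dimensions gives $(1+k(A))(p+n)\ge m$.

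For the first bound we may assume that $h=h(A)$ exceeds a large absolute constant. Take $S$ and $v_1,\dots,v_h$ from Proposition~\ref{prop:h}(iv), and pad $S$ with zero rows to a square matrix. The quantity $\|\Pi_{S\cL}E\|^2=\sup_{B\in\cL}(2\ip E{SB}-\|SB\|^2)$ is lower semicontinuous in $S$, so we can perturb $S$ to an invertible matrix with little loss. Use the weight $\Omega=S^{-\top}$, change variables, and rotate the columns. We are then in the Frobenius norm, and the leading $h\times h$ block $\mathcal B$ satisfies $\tr(\Pi_{\mathcal B}\Pi_\cL\Pi_{\mathcal B})\ge h^2/4$. At least $h^2/8$ eigenvalues of this operator are at least $1/8$. Their eigenvectors span a space $\mathcal F\subseteq\mathcal B$ with
\begin{equation}\label{eq:F}
\dim\mathcal F\ge h^2/8,\qquad\|\Pi_{\mathcal F}B\|^2\le8\|\Pi_\cL B\|^2\quad\forall\,B\in\mathcal B .
\end{equation}

Let $\gamma\le1/24$ be a small absolute constant, and put $r=\lceil\gamma h\rceil$ and $k=\lfloor\gamma^4h\rfloor$. Let $Z\in\mathcal B$ be uniform on $SO(h)$, and put $b=A(\frac rhZ)$. By \eqref{R} and \eqref{eq:norm}, $v_D(r)\le(h-r)/2$.

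Suppose that $X$ is feasible, $\rank X\le r+k$ and $\|X-Z\|^2\le h-r$. The block $X_1=\Pi_{\mathcal B}X$ has rank at most $r+k\le2r$ and norm at most $2\sqrt h$. The Eckart--Young theorem gives $\|X_1-Z\|^2\ge h-r-k$, so $\|X-X_1\|^2\le k$. Feasibility and \eqref{eq:F} imply
\[
\|\Pi_{\mathcal F}(X_1-\tfrac rhZ)\|\le\sqrt{8k}\le3\gamma^2\sqrt h .
\]
The matrices in $\mathcal B$ of rank at most $2r$ and norm at most $2\sqrt h$ have a $\gamma^2\sqrt h$-net of size $(C/\gamma^2)^{4rh}$. To see this, factor them into an orthonormal frame and a $2r\times h$ matrix, and cover each factor. So $\Pi_{\mathcal F}Z$ lies within $4\gamma\sqrt h\le\sqrt h/6$ of one of $\exp(C\gamma\log(1/\gamma)h^2)$ points that do not depend on $Z$.

For a fixed point $B$, the function $\psi(Z)=\|\Pi_{\mathcal F}Z-B\|$ is $1$-Lipschitz, and $\E\psi^2\ge\dim\mathcal F/h\ge h/8$. Concentration on $SO(h)$ \cite[Theorem~5.17]{Mec} gives $\mathbb P(|\psi-\E\psi|\ge t)\le2\exp(-cht^2)$. Hence $\E\psi\ge\sqrt h/3$ for large $h$, and $\mathbb P(\psi\le\sqrt h/6)\le2\exp(-ch^2)$. For small $\gamma$, a union bound shows that some $Z$ admits no such $X$. For this $Z$ we have $v_P(r+k)>v_D(r)$.
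\end{proof}

\section{Applications}\label{sec:app}

\subsection{Projection problem}

Theorem~\ref{thm:upper} also bounds the duality gap at the prescribed rank.

\begin{corollary}
There is an integer $k\le Ch(A)$ such that, for every $r>k$ and all $Z,b$, problem \eqref{Proj} is feasible and
\[
v_P(r)-v_D(r)\le\frac k{2(r-k)}\|\bar X\|_{r*}^2,
\]
where $\bar X$ solves \eqref{R}.
\end{corollary}

\begin{proof}
Take $k=k(A)$, so that $v_P(r)\le v_D(r-k)$. Scaling the $t_i$ in \eqref{eq:norm} gives $\|\bar X\|_{(r-k)*}^2\le\frac r{r-k}\|\bar X\|_{r*}^2$.
\end{proof}

\subsubsection{Prescribed entries}

\begin{proposition}
Suppose that each constraint involves a single column, and that column $a$ carries $D_a$ constraints. Then $h(A)$ is the largest $h$ such that at least $h$ of the numbers $D_a$ are at least $h$.
\end{proposition}

\begin{proof}
Here $\cL$ consists of the matrices whose $a$-th column lies in a subspace $U_a$ of dimension $D_a$. So $N(S\cL)$ is diagonal with entries $\dim SU_a\le D_a$, and equality holds for $S=I$.
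\end{proof}

A prescribed diagonal, which is the constraint in \cite[Subsection~4.1]{HTTW}, has index $1$. A bounded number of additional ranks therefore closes the gap for all sizes and all data, although the relaxed solution in Example~\ref{ex:diag} has rank about $\sqrt{2n}$. If $p\le n$ and every column has exactly $D$ prescribed entries, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
D/2-1\le k(A)\le CD .
\]

\begin{remark}[\bf The role of the weights]
In the Frobenius norm one may transpose the problem and use the smaller of the two indices. A pattern with one prescribed entry in each row thus has $k(A)\le C$, while $h(A)$ can be large. So $k_w$ cannot be replaced by $k$ in the first bound of Theorem~\ref{thm:lower}.
\end{remark}

\subsubsection{Gaussian constraints}

\begin{proposition}
Let $m\le pn$, and let the matrices $A^*\mathbf e_1,\dots,A^*\mathbf e_m$ have independent standard Gaussian entries. With probability at least $1-2\exp(-n)$, we have $h(A)\le C(m+p+n)/n$. If moreover $p\le n$, then on this event $c(1+m/n)\le1+k(A)\le C(1+m/n)$.
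\end{proposition}

\begin{proof}
Put $d=\lceil C_2(m+p+n)/n\rceil$ with $C_2$ large. By Proposition~\ref{prop:h}(i) we may assume $d\le\min\{m,p\}$. Each of the following holds with probability at least $1-\exp(-n)$:
\begin{equation}\label{eq:gauss}
\max_{\|y\|=1}\|A^*y\|_\op^2\le C(m+p+n),\qquad\min_{U,(y_i)}\ \sum_{i\le d}\|U^\top A^*y_i\|^2\ge d^2n/9 .
\end{equation}
The minimum is over orthonormal $d$-frames $U$ in $\R^p$ and $(y_i)$ in $\R^m$. The first bound is the usual net estimate for a Gaussian trilinear form. For the second, the sum is $\chi^2$ with $d^2n$ degrees of freedom for fixed frames. Take $1/100$-nets of both sets of frames in the spectral norm. They give at most $300^{d(m+p)}$ pairs, so for large $C_2$ the square root of the sum lies in $[\frac12,2]\,d\sqrt n$ at every pair, with the stated probability. This square root is the norm of a bilinear map. Its maximum is therefore at most $3d\sqrt n$, and its minimum is at least $(\frac12-\frac6{100})d\sqrt n$.

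Assume \eqref{eq:gauss} and $h(A)\ge12d$. By Proposition~\ref{prop:h}(iv) and (iii), there are $S$, a unit vector $v$, and a $2d$-dimensional space of vectors $y$ on which $B=A^*y$ satisfies $\|SBv\|^2\ge\frac16\|SB\|^2>0$ for $y\ne0$. Let $U$ consist of $d$ leading right singular vectors of $S$. The condition $U^\top Bv=0$ leaves a subspace of dimension at least $d$, on which
\[
\sigma_d(S)^2\|Bv\|^2\ge\|SBv\|^2\ge\tfrac16\sigma_d(S)^2\|U^\top B\|^2 .
\]
The middle term is positive, so $\sigma_d(S)>0$ and $\|U^\top B\|^2\le6\|B\|_\op^2$. Summing over $d$ orthonormal vectors $y$ gives $d^2n/9\le6Cd(m+p+n)$, which is false for large $C_2$. The last assertion follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\subsection{Proximal mappings of spectral penalties}

Let $f(X)=\sum_i\phi(\sigma_i(X))$, where $\phi:[0,\infty)\to[0,\infty)$ is concave and nondecreasing with $\phi(0)=0$. Put $\eta(t)=\lambda\phi(t)+t^2/2$. Assume that for some $u>0$ the convex envelope $\bar\eta$ of $\eta$ equals $t\eta(u)/u$ on $[0,u]$ and equals $\eta$ on $[u,\infty)$. The scalar proximal mapping then jumps from $0$ to $u$. This covers the rank function and the Schatten penalties $\phi(t)=t^a$ with $0<a<1$.

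\begin{corollary}[\bf Duality gap]
For such $f$ and all $Z,b$, the Lagrangian duality gap of \eqref{P} is at most $Ch(A)\,\eta(u)$. For $f=\rank$ it is at most $C\lambda h(A)$.
\end{corollary}

\begin{proof}
By Fenchel duality and the conjugacy formula for functions of singular values~\cite{Lew}, the dual value is the minimum of $\sum_i\bar\eta(\sigma_i(X))-\ip ZX+\frac12\|Z\|^2$ subject to $AX=b$. Write a minimizer as $X_1+uX_2$, where $X_1$ collects the singular values that are at least $u$. Its $\bar\eta$-term equals $\lambda f(X_1)+\frac12\|X_1\|^2+\eta(u)\|X_2\|_*$.

Round $X_2$ to $X_2'$ by Theorem~\ref{thm:round}, preserving also its inner products with $Z$ and $X_1$. Then $\rank X_2'$ and $\|X_2'\|^2$ are at most $R:=\|X_2\|_*+Ch(A)$, and hence so is $\|X_2'\|_*$. A supporting line of $\phi$ at $u$ has nonnegative coefficients, so $f(uX_2')\le R\phi(u)$. By Rotfel'd's inequality~\cite{Tho}, $f$ is subadditive. The feasible matrix $X=X_1+uX_2'$ therefore satisfies
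\[
\lambda f(X)+\tfrac12\|X\|^2\le\lambda f(X_1)+\tfrac12\|X_1\|^2+R\,\eta(u).
\]
For $f=\rank$ we have $u=\sqrt{2\lambda}$ and $\eta(u)=2\lambda$.
\end{proof}

\subsection{Smooth strongly convex objectives}

In \cite{HTTW}, problem \eqref{Proj} also appears as the subproblem of a proximal gradient method. For a strongly convex objective, one convex problem and one rounding suffice. Guarantees with rank $O(\kappa r)$ are known without affine constraints; see, for example,~\cite{AS}.

\begin{corollary}
Let $g$ be $\mu$-strongly convex with a $\kappa\mu$-Lipschitz gradient. There is an $X$ with $AX=b$ and $\rank X\le\lceil\kappa r\rceil+Ch(A)$ such that
\[
g(X)\le\inf\{g(X')\mid AX'=b,\ \rank X'\le r\}.
\]
It is obtained by rounding the minimizer $\bar X$ of the convex function $g_r=g+\frac\mu2(\|\cdot\|_{r*}^2-\|\cdot\|^2)$ subject to $AX=b$.
\end{corollary}

\begin{proof}
Put $R=\lceil\kappa r\rceil$. Replacing $t_i$ by $\min\{1,\kappa t_i\}$ in \eqref{eq:norm} gives
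\[
\|\bar X\|_{R*}^2-\|\bar X\|^2\le\kappa^{-1}\big(\|\bar X\|_{r*}^2-\|\bar X\|^2\big).
\]
Apply Theorem~\ref{thm:upper} with $R$ in place of $r$, preserving also the inner products with $\bar X$ and $\nabla g(\bar X)$. Then $\|X-\bar X\|^2=\|X\|^2-\|\bar X\|^2$, and
\[
g(X)\le g(\bar X)+\tfrac{\kappa\mu}2\|X-\bar X\|^2\le g_r(\bar X).
\]
Finally, $g_r=g$ on $\K_r$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The dual bound for affine-constrained low-rank projection is always met by an exactly feasible matrix with $O(h(A))$ additional ranks. Once row weights are allowed, this order is optimal for each constraint operator, up to an additive one. The loss is thus governed by how densely the constraints act on columns, and it can stay bounded as their number grows.

The constants in our proofs are large, and we have not tested the procedure numerically. The argument uses the linearity of the condition $(I-P)X(I-Q)=0$, so it does not cover the semidefinite and distance matrix problems of~\cite{HTTW}. It also leaves open the order of $k(A)$ for a general operator in the unweighted norm.

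\end{document}
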